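# A Short Convergence Proof for Decentralized Quantized Stochastic Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decentralized Quantized Stochastic Frank-Wolfe (DQSFW) algorithm of Xian, Huang, and Huang (2021) solves nonconvex constrained problems over a network using compressed messages. Their main theorem bounds the expected Frank-Wolfe gap at each iteration and gives the rate $O(T^{-1/4})$. It rests on two consensus lemmas, whose step sizes are built from eight auxiliary constants. We give a short, self-contained proof for the same algorithm under the same assumptions. The models and the gradient estimators obey the same recursion, so one consensus lemma is enough, and its contraction step is a weighted sum of two triangle inequalities. The proof covers the original step sizes, shows that their leading constants need no tuning, and doubles the decay exponent in the gradient consensus bound.

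## Introduction

In decentralized learning, $M$ nodes train a common model by exchanging messages with their neighbors. Compression makes the messages cheaper, and Frank-Wolfe steps handle constraints without projection. Xian, Huang, and Huang (2021) combined these tools in DQSFW to solve

$$\min_{x\in\Omega} f(x)=\frac1M\sum_{i=1}^M f_i(x), \tag{1}$$

where $\Omega\subset\mathbb R^d$ is convex and compact. Each $f_i$ is smooth, possibly nonconvex, and accessible to node $i$ through stochastic gradients. The data distribution may differ between nodes.

The main difficulty in the analysis is consensus. Disagreement between nodes creates compression error, and compression error creates new disagreement. The usual treatment of this loop squares both errors. Each cross term then needs Young's inequality with a free parameter, and these parameters must be balanced against the step sizes. DQSFW contains the loop twice, once for the models and once for the gradients. This raises a question:

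*Can the full guarantee for DQSFW be proved with one consensus argument and none of this balancing?*

It can, if the two errors are left unsquared. The **contributions** of this paper are as follows:

(1) We prove one deterministic lemma for compressed gossip driven by an arbitrary bounded input. It replaces both original consensus lemmas, and its proof needs no Young inequality.

(2) We derive both theorems of Xian, Huang, and Huang (2021) from this lemma and two standard estimates, which we also prove. No earlier convergence result is invoked.

(3) The argument allows every initial step size $\eta_0\in(0,1]$ and every initial momentum weight $\beta_0>0$, and it gives a sharper bound on gradient consensus.

## Notations

For a vector, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. A matrix $Z=[z^{(1)},\dots,z^{(M)}]\in\mathbb R^{d\times M}$ has one column per node. We write

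$$\bar z=\frac1M\sum_i z^{(i)},\qquad \overline Z=[\bar z,\dots,\bar z],\qquad \|Z\|=\frac{\|Z\|_F}{\sqrt M}.$$

Then $\|Z-\overline Z\|\le\|Z\|$ and $\frac1M\sum_i\|z^{(i)}\|\le\|Z\|$. The mixing matrix $W\in\mathbb R^{M\times M}$ is symmetric and doubly stochastic. The compressor $C$ acts on a matrix column by column.

## Related Works

### Decentralized and Stochastic Frank-Wolfe

Wai et al. (2017) analyzed decentralized Frank-Wolfe with exact gradients and exact messages. Hou et al. (2022) treated stochastic gradients without compression, with separate consensus lemmas for models and gradients. Zhang et al. (2019) studied quantization with a central server.

Two parts of our proof are standard. Lemma 2 follows the momentum estimate of Mokhtari, Hassani, and Karbasi (2018) and ends with an induction in the style of Chung (1954). The descent step is the usual one for Frank-Wolfe with inexact gradients (Reddi et al. 2016; Wai et al. 2017).

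### Compressed Consensus

DQSFW communicates by Choco-Gossip (Koloskova, Stich, and Jaggi 2019). The idea of following disagreement and compression error together comes from that paper, which uses the sum of their squares. Zhang, You, and Xie (2021) proved a sharper quadratic contraction for gossip without input, for a wider range of consensus step sizes than we need.

Linear systems of inequalities between unsquared norms are familiar from gradient tracking (Qu and Li 2018). Zhang, Xiao, and Liu (2026) treat models and auxiliary variables in one framework and use an unsquared recursion for the compression error. They prove asymptotic convergence with vanishing consensus steps. Our contribution is to show that this style of argument, with one explicit weight, gives the rates DQSFW needs at its constant consensus step.

We know of no proof of the DQSFW theorem other than the original one. Table 1 compares the two analyses. It is based on the lemma statements in the original main text, as the supplementary material was not available to us.

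| | Xian, Huang, and Huang (2021) | This paper |
|---|---|---|
| Consensus lemmas | two | one |
| Consensus errors | squared | unsquared |
| Auxiliary constants in the step sizes | $\delta_0,\delta_1,c_1,\dots,c_4,A,B$ | none |
| $\eta_0$ and $\beta_0$ | prescribed | any $\eta_0\in(0,1]$, $\beta_0>0$ |
| Squared gradient disagreement | $O(t^{-2\theta/3})$ | $O(t^{-4\theta/3})$ |

Table 1: The two analyses of DQSFW.

## The Decentralized Quantized Stochastic Frank-Wolfe Algorithm

Algorithm 1 is DQSFW in matrix form. As in the original theorem, both consensus step sizes equal a constant $\gamma$. We put $H=\gamma(I-W)$.

> **Algorithm 1** DQSFW (Xian, Huang, and Huang 2021)
>
> **Input:** $\hat X_0=X_0$ with columns in $\Omega$. Set $V_{-1}=G_0$ and $\hat V_{-1}=0$.
>
> **For** $t=0,1,2,\dots$:
> 1. Draw stochastic gradients $G_t=[g_t^{(1)},\dots,g_t^{(M)}]$ at the columns of $X_t$.
> 2. $V_t=(1-\beta_t)V_{t-1}+\beta_tG_t-\hat V_{t-1}H$.
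> 3. $\hat V_t=\hat V_{t-1}+C(V_t-\hat V_{t-1})$.
> 4. Form $D_t$ with columns $d_t^{(i)}\in\arg\min_{p\in\Omega}\langle p,v_t^{(i)}\rangle$.
> 5. $X_{t+1}=(1-\eta_t)X_t+\eta_tD_t-\hat X_tH$.
> 6. $\hat X_{t+1}=\hat X_t+C(X_{t+1}-\hat X_t)$.
>
> **Output** after $T$ iterations: $\bar x_{\hat t}$, with $\hat t$ drawn independently and uniformly from $\{0,\dots,T\}$.

Since $H\mathbf 1=0$, the averages satisfy

$$\bar x_{t+1}=(1-\eta_t)\bar x_t+\eta_t\bar d_t,\qquad \bar v_t=(1-\beta_t)\bar v_{t-1}+\beta_t\bar g_t. \tag{2}$$

In particular, step sizes $\eta_t\in(0,1]$ keep $\bar x_t$ in $\Omega$.

## Convergence Analysis

This section states the results, and the Supplementary Material below proves them. Stationarity is measured by the Frank-Wolfe gap (Jaggi 2013),

$$\mathcal G(x)=\max_{p\in\Omega}\langle\nabla f(x),x-p\rangle. \tag{3}$$

The assumptions are those of the original paper, and they hold throughout.

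**Assumption 1.** *(Lipschitz Gradient) Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *(Compact Domain) The compact convex set $\Omega$ has diameter $D$.*

**Assumption 3.** *(Lower Bound) The value $f^-=\inf_\Omega f$ is finite.*

**Assumption 4.** *(Spectral Gap) The eigenvalues $1=\lambda_1\ge\dots\ge\lambda_M$ of $W$ satisfy $\rho:=\max\{|\lambda_2|,|\lambda_M|\}<1$. We write $\zeta=1-\lambda_M$.*

**Assumption 5.** *(Compressor) For some $\delta\in(0,1]$ and all $x$, $\|C(x)-x\|^2\le(1-\delta)\|x\|^2$.*

**Assumption 6.** *(Bounded Gradient and Variance) Given the past, $g_t^{(i)}$ has mean $\nabla f_i(x_t^{(i)})$ and variance at most $\sigma^2$. Sample gradients have norm at most $G$, so $\|g_t^{(i)}\|\le G$.*

Fix any $\theta\in(0,1)$, $\eta_0\in(0,1]$ and $\beta_0>0$, and take

$$\eta_t=\frac{\eta_0}{(t+1)^{\theta}},\qquad \beta_t=\frac{\beta_0}{(t+1)^{2\theta/3}},\qquad 0<\gamma\le\frac{(1-\rho)\delta^2}{2\zeta^2}. \tag{4}$$

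Lines 2–3 and lines 5–6 of Algorithm 1 are two instances of the recursion in the first lemma.

**Lemma 1.** *Let $s_t=s_0(t+1)^{-a}$ with $s_0,a>0$, and let*

$$Z_{t+1}=(1-s_t)Z_t+s_tU_t-\hat Z_tH,\qquad \hat Z_{t+1}=\hat Z_t+C(Z_{t+1}-\hat Z_t). \tag{5}$$

*Suppose that all columns of $Z_0,\hat Z_0,U_0,U_1,\dots$ lie in one ball of radius $b$. Then, for all $t\ge0$,*

$$\|Z_t-\overline Z_t\|+\|Z_t-\hat Z_t\|+\|Z_{t+1}-Z_t\|\le Kbs_t,$$

*where $K$ depends only on $s_0,a,\gamma,\rho,\zeta,\delta$.*

Apply the lemma on each sample path. First take $(Z_t,U_t,s_t,b)=(X_t,D_t,\eta_t,D)$. Then take $(V_{t-1},G_t,\beta_t,G)$ and use $\beta_{t+1}\le\beta_t$. This gives nonrandom constants $K_1,K_2$ with

$$\|X_t-\overline X_t\|+\|X_t-\hat X_t\|+\|X_{t+1}-X_t\|\le K_1D\eta_t, \tag{6}$$

$$\|V_t-\overline V_t\|+\|V_t-\hat V_t\|\le K_2G\beta_t. \tag{7}$$

**Lemma 2.** *Let $h_t=\frac1M\sum_i\nabla f_i(x_t^{(i)})$. For some constant $S$ and all $t\ge0$,*

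$$\mathbb E\|\bar v_t-h_t\|^2\le\frac{S}{(t+1)^{2\theta/3}}.$$

The main theorem follows from these estimates and one descent step.

**Theorem 1.** *For all $t\ge0$,*

$$\mathbb E[\mathcal G(\bar x_t)]\le\frac{\mathbb E[f(\bar x_t)-f(\bar x_{t+1})]}{\eta_t}+\frac{D\sqrt S}{(t+1)^{\theta/3}}+K_2DG\beta_t+\Big(K_1+\frac12\Big)LD^2\eta_t. \tag{8}$$

*In particular, given $Q>0$, define $R_1,R_2$ by $QR_1=(K_1+\frac12)^2\eta_0^2$ and $QR_2=K_2^2\beta_0^2$. Then*

$$\mathbb E[\mathcal G(\bar x_t)]\le\frac{\mathbb E[f(\bar x_t)-f(\bar x_{t+1})]}{\eta_t}+\frac{D\sqrt{2(S+QR_1L^2D^2)}}{(t+1)^{\theta/3}}+\frac{D\sqrt{QR_2}\,G}{(t+1)^{\theta/3}}. \tag{9}$$

**Theorem 2.** *The output of Algorithm 1 satisfies $\mathbb E[\mathcal G(\bar x_{\hat t})]=O(T^{\theta-1}+T^{-\theta/3})$. For $\theta=\frac34$,*

$$\mathbb E[\mathcal G(\bar x_{\hat t})]=O(T^{-1/4}).$$

*Hence $O(\epsilon^{-4})$ stochastic gradients per node give an expected gap of at most $\epsilon$, with parameters that depend on neither $\epsilon$ nor $T$.*

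**Remark 1.** The original parameters satisfy (4). They have $\gamma\le(1-\rho)\delta_1/(2\zeta^2)$, where $\delta_0=1-\sqrt{1-\delta^2}$ and

$$\delta_1=1-(1-\delta_0^2)^2\le1-(1-\delta_0)^2=\delta^2.$$

They also have $\eta_0=c_3^3/(16(1+c_3)(A+B))$, where $0<c_3\le c_1=(1-\rho)\gamma\le1$, $A\ge0$ and $B\ge\gamma^2\zeta^2/c_1\ge c_1$. Thus $\eta_0<1$. Their $\beta_0$ is positive, which is all that (4) requires.

**Remark 2.** The original conclusions are recovered in full. Take the original value of $Q$. Squaring (6) and (7) gives

$$\|X_t-\overline X_t\|_F^2+\|X_t-\hat X_t\|_F^2\le\frac{QR_1MD^2}{(t+1)^{2\theta}},\qquad \|V_t-\overline V_t\|_F^2+\|V_t-\hat V_t\|_F^2\le\frac{QR_2MG^2}{(t+1)^{4\theta/3}}.$$

So $R_1,R_2,S$ are valid constants for the three original lemmas, and the exponent in the second is doubled. Inequality (9) is the original Theorem 1 without its last, nonnegative term $\eta_tL^2D^2/2$.

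**Remark 3.** The proof also covers randomized compressors that satisfy Assumption 5 in conditional expectation. The proof of Lemma 1 is unchanged when the errors are measured in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, and the later proofs need (6) and (7) only in that norm.

## Conclusion

The convergence theorem for DQSFW needs one fact about the network and the compressor: compressed gossip with a bounded input of weight $s_t$ stays within $O(s_t)$ of consensus. Two triangle inequalities give the contraction behind this fact, for models and gradients alike. The remaining steps are those of momentum Frank-Wolfe on a single machine.

## Supplementary Material

### A. Proofs of the Lemmas

**Proof of Lemma 1.** Constants in this proof depend only on the parameters listed in the lemma. Put

$$\mu=\gamma(1-\rho),\qquad \kappa=\gamma\zeta,\qquad q=\sqrt{1-\delta},\qquad \tau=\delta^2/2.$$

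The symmetric matrix $H$ vanishes on $\mathbf 1$ and has eigenvalues in $[\mu,\kappa]$ on $\mathbf 1^\perp$. By (4), $0<\mu\le\kappa\le\kappa^2/\mu\le\tau\le\frac12$. Define

$$y_t=\|Z_t-\overline Z_t\|,\qquad e_t=\|Z_t-\hat Z_t\|,\qquad P_t=s_t(U_t-Z_t).$$

*The input.* Recursion (5) is invariant under a common translation of all columns, so we may center the ball at $0$. The average satisfies $\bar z_{t+1}=(1-s_t)\bar z_t+s_t\bar u_t$. Thus $\max\{\|\bar z_t\|,b\}$ starts at $b$, grows by a factor of at most $2s_0$ in each of the finitely many steps with $s_t>1$, and never grows afterwards. Hence $\|U_t-\overline Z_t\|\le cb$ for a constant $c$, and

$$\|P_t\|\le s_t(cb+y_t). \tag{10}$$

*The contraction.* Since $\overline Z_tH=0$, recursion (5) gives

$$Z_{t+1}-Z_t=-(Z_t-\overline Z_t)H+(Z_t-\hat Z_t)H+P_t, \tag{11}$$

and therefore

$$Z_{t+1}-\overline Z_{t+1}=(Z_t-\overline Z_t)(I-H)+(Z_t-\hat Z_t)H+(P_t-\overline P_t).$$

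The rows of $Z_t-\overline Z_t$ lie in $\mathbf 1^\perp$, where $I-H$ has norm at most $1-\mu$. Also, Assumption 5 gives $e_{t+1}\le q\|Z_{t+1}-\hat Z_t\|\le q(e_t+\|Z_{t+1}-Z_t\|)$. Applying the triangle inequality to the last two displays, we get

$$\begin{aligned} y_{t+1}&\le(1-\mu)y_t+\kappa e_t+\|P_t\|,\\ e_{t+1}&\le q\big(\kappa y_t+(1+\kappa)e_t+\|P_t\|\big). \end{aligned}$$

Add $\mu/\kappa$ times the second line to the first. With this weight, the second line returns only the fraction $q$ of the amount $\mu y_t$ removed in the first. Writing $\phi_t=y_t+\frac\mu\kappa e_t$ and using $\kappa\le\kappa^2/\mu\le\tau$, we obtain

$$\phi_{t+1}\le r\phi_t+2\|P_t\|,\qquad r=\max\{1-(1-q)\mu,\ \tau+q(1+\tau)\}. \tag{12}$$

Here $r<1$, because $q<1$ and

$$(1-\tau)^2-q^2(1+\tau)^2=\delta(1+\tau)^2-4\tau>\delta(1+\delta^2)-2\delta^2=\delta(1-\delta)^2\ge0.$$

*The rate.* By (10) and (12),

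$$\frac{\phi_{t+1}}{s_{t+1}}\le\frac{s_t}{s_{t+1}}(r+2s_t)\,\frac{\phi_t}{s_t}+2^{a+1}cb.$$

The coefficient of $\phi_t/s_t$ tends to $r$, so it is at most $(1+r)/2<1$ from a fixed index on. Since $\phi_0\le3b$, summing a geometric series gives $\phi_t/s_t=O(b)$ uniformly in $t$. Thus $y_t$ and $e_t$ are $O(bs_t)$. By (10) and (11), so is $\|Z_{t+1}-Z_t\|$. ∎

**Proof of Lemma 2.** Let $m_t=\mathbb E\|\bar v_t-h_t\|^2$, which is finite by Assumption 6. Since $0<2\theta/3<1$, there is $t_0\ge0$ such that $2/t\le\beta_t\le1$ for all $t>t_0$. Fix such a $t$. By (2),

$$\bar v_t-h_t=(1-\beta_t)\big[(\bar v_{t-1}-h_{t-1})+(h_{t-1}-h_t)\big]+\beta_t(\bar g_t-h_t).$$

The bracket is determined before $G_t$ is drawn. The vector $\bar g_t-h_t$ has conditional mean zero and second moment at most $\sigma^2$. For $\beta\in(0,1]$, convexity gives $(1-\beta)^2\|x+y\|^2\le(1-\beta)\|x\|^2+\|y\|^2/\beta$. Hence

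$$m_t\le(1-\beta_t)m_{t-1}+\frac{\mathbb E\|h_t-h_{t-1}\|^2}{\beta_t}+\beta_t^2\sigma^2.$$

By (6), $\|h_t-h_{t-1}\|\le L\|X_t-X_{t-1}\|\le 2K_1LD\eta_t$. By (4), $\eta_t^2=\eta_0^2\beta_t^3/\beta_0^3$. Therefore

$$m_t\le(1-\beta_t)m_{t-1}+N\beta_t^2,\qquad N=\sigma^2+4K_1^2L^2D^2\eta_0^2/\beta_0^3.$$

Choose $K_3\ge2N$ so that $m_t\le K_3\beta_t$ for all $t\le t_0$. For $t>t_0$ we have $\beta_{t-1}\le(1+1/t)\beta_t\le(1+\beta_t/2)\beta_t$. By induction,

$$m_t\le K_3\beta_t(1-\beta_t/2)+N\beta_t^2\le K_3\beta_t.$$

Take $S=K_3\beta_0$. ∎

### B. Proofs of the Theorems

**Proof of Theorem 1.** Write $\nabla_t=\nabla f(\bar x_t)$, and let $p\in\Omega$ attain the maximum in (3) at $\bar x_t$. The choice of $d_t^{(i)}$ gives $\langle v_t^{(i)},d_t^{(i)}-p\rangle\le0$, so

$$\mathcal G(\bar x_t)+\langle\nabla_t,d_t^{(i)}-\bar x_t\rangle=\langle\nabla_t,d_t^{(i)}-p\rangle\le D\|v_t^{(i)}-\nabla_t\|.$$

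By (2) and smoothness,

$$f(\bar x_{t+1})\le f(\bar x_t)+\eta_t\langle\nabla_t,\bar d_t-\bar x_t\rangle+\tfrac12LD^2\eta_t^2.$$

Average the first inequality over $i$ and combine it with the second:

$$\mathcal G(\bar x_t)\le\frac{f(\bar x_t)-f(\bar x_{t+1})}{\eta_t}+\frac DM\sum_i\|v_t^{(i)}-\nabla_t\|+\tfrac12LD^2\eta_t.$$

Inserting $\bar v_t$ and $h_t$ between $v_t^{(i)}$ and $\nabla_t$ gives

$$\frac1M\sum_i\|v_t^{(i)}-\nabla_t\|\le\|V_t-\overline V_t\|+\|\bar v_t-h_t\|+L\|X_t-\overline X_t\|.$$

By (7), Lemma 2 with Jensen's inequality, and (6), these three terms have expectations at most $K_2G\beta_t$, $\sqrt S(t+1)^{-\theta/3}$ and $K_1LD\eta_t$. This proves (8).

To obtain (9), bound both $\eta_t/\eta_0$ and $\beta_t/\beta_0$ by $(t+1)^{-\theta/3}$ in the last two terms of (8), and use $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. ∎

**Proof of Theorem 2.** Let $F_t=\mathbb E f(\bar x_t)-f^-$ and $\Delta=\max_\Omega f-f^-$, which is finite by compactness. Since $0\le F_t\le\Delta$ and $1/\eta_t$ increases,

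$$\sum_{t=0}^T\frac{F_t-F_{t+1}}{\eta_t}\le\frac{F_0}{\eta_0}+\sum_{t=1}^TF_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac\Delta{\eta_T}.$$

Averaging (9) over $t=0,\dots,T$ therefore gives

$$\mathbb E[\mathcal G(\bar x_{\hat t})]\le\frac{\Delta}{\eta_0(T+1)^{1-\theta}}+O\big((T+1)^{-\theta/3}\big).$$

For $\theta=\frac34$, both terms are $O(T^{-1/4})$. ∎
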